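# A Sharp Data-Rate Theorem for Uniform Quantizers and Closed-Form Lower Bounds for Analog to Digital Converters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study causal Analog to Digital Converters (ADCs) that accept arbitrary inputs in $[-1,1]$ and are judged by the worst-case size of their error after a finite-order shaping filter. Suppose that the output has $K$ equally spaced levels with step $\delta$, symmetric about zero and extending beyond the input range, and let $\beta=K-2/\delta$. We prove that no ADC keeps the filtered error bounded if the product of the moduli of the unstable poles of the filter exceeds $\beta$. This threshold is attained at every order. It replaces the threshold $K$ of the classical data-rate theorem.

We then obtain closed-form lower bounds on the peak and mean-square error for every filter, stable or not, with constants independent of the order. At oversampling ratio $\lambda$, the worst-case error is at least $\beta^{-\lambda}$, up to a power of $\lambda$. For one-bit converters of this class with relative input amplitude $\mu$, the error exponent is therefore at most $\log_2(2-\mu)$, strictly below the known entropy bound. Tightness is not claimed for stable filters. Finally, for a fixed output range and large $K$, unequal spacing of the levels raises the threshold by at most $O(K^{1/3})$.

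## I. INTRODUCTION AND MOTIVATION

A noise-shaping ADC obtains high accuracy from a few output levels by moving its error away from the frequencies that matter. The Delta-Sigma Modulator (DSM) is the standard example [1]. Aggressive shaping overloads the quantizer of a DSM and makes its loop unstable. This paper asks how much of that restriction belongs to the architecture, and how much binds every causal converter with the same output levels.

In signal processing, stable one-bit modulators of all orders were constructed in [2]. Errors of size $2^{-\alpha\lambda}$ at oversampling ratio $\lambda$ were achieved in [3], and [4] reached $\alpha\approx0.102$ for small inputs. These schemes are causal and stable for all input sequences of a given relative amplitude $\mu$. Krahmer and Ward [5] proved that any one-bit scheme for bandlimited inputs, causal or not, has $\alpha\le H_2((1+\mu)/2)$, where $H_2$ is the binary entropy.

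In control, the data-rate theorem says that $K$ control values cannot stabilize a plant whose unstable eigenvalues have a product of modulus greater than $K$ [6], [7]. Refinements for bounded disturbances use the Brunn–Minkowski inequality [8], [9]. Their gain depends on the volume of the disturbance set, which is zero for a scalar disturbance in dimension two or more.

Osqui, Megretski and Roozbehani formulated ADC design as a game between the input and the output of the converter, and solved it for first-order filters [10]. Osqui and Megretski treated higher orders when there are enough levels to prevent saturation [11]. For saturating quantizers, [12] certifies lower bounds by solving a Bellman inequality on a grid. That computation must be repeated for each filter, and the grid grows exponentially with the order.

In this paper, one inequality on the real line certifies lower bounds for all filters at once. For uniform quantizers we solve this inequality with the best possible constant,
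$$\beta=K-2/\delta .$$
This is the number of levels minus the width of the input range in steps. The same number appears in the classical *sufficient* condition for stability of greedy error feedback, which asks that the feedback coefficients have $\ell^1$ norm at most $\beta$ [4], [13]. We show that $\beta$ also limits every nonlinear, time-varying, causal converter. The resulting error bounds cover the peak and mean-square criteria.

Section II states the problem and Section III describes the method. Section IV contains the results. Section V gives examples, Section VI concludes, and the Appendix contains the proofs.

### Notation and Terminology

- $|\cdot|$ is the Euclidean norm, a prime on a vector or matrix denotes transposition, and $\ln^+t=\ln\max\{1,t\}$.
- For a square matrix $A$ with eigenvalues $z_i$, counted with multiplicity, $\Pi(A)=\prod_i\max\{1,|z_i|\}$.
- A *null set* is a set of Lebesgue measure zero.

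## II. PROBLEM FORMULATION

We use the model of [10], [12], and add a peak criterion.

### A. Analog to Digital Converters

Let $U\subset\mathbb R$ be finite, with $\min U<-1$ and $\max U>1$. An ADC $\Psi$ is any sequence of maps $\Upsilon_n:[-1,1]^{n+1}\to U$. It responds to the input $r$ with
$$u[n]=\Upsilon_n(r[n],\dots,r[0]),\qquad n\ge0 .$$
We call $U$ *uniform* if
$$U=\Big\{\delta\Big(j-\frac{K+1}2\Big):\ j=1,\dots,K\Big\},\qquad\text{and then put}\qquad \beta=K-\frac2\delta. \tag{1}$$
The condition $\max U>1$ is equivalent to $\beta>1$. A one-bit converter with relative input amplitude $\mu\in(0,1)$ has $U=\{\pm1/\mu\}$ and $\beta=2-\mu$.

### B. The Shaping Filter

The error $w=r-u$ drives the single-input, single-output system
$$x[n+1]=Ax[n]+Bw[n],\qquad x[0]=0,\qquad q[n]=Cx[n]. \tag{2}$$
Throughout, (2) is a minimal realization, of order $m\ge1$, of $G(z)=p(z)/d(z)$, where $d(z)=\det(zI-A)$. The poles may lie anywhere. For $\kappa\ge0$ define
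$$\Pi_G(\kappa)=\Pi(A)\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\ln^+|\kappa G(e^{i\nu})|\,d\nu\Big). \tag{3}$$

### C. ADC Performance Measures

For $\phi:\mathbb R\to\mathbb R_+$, the worst-case average intensity and the worst-case peak are
$$\mathcal J_{G,\phi}(\Psi)=\sup_r\limsup_{N\to\infty}\frac1N\sum_{n<N}\phi(q[n]),\qquad 
\mathcal P_G(\Psi)=\sup_r\limsup_{n\to\infty}|q[n]| .$$
The suprema are over all sequences with values in $[-1,1]$.

### D. ADC Optimization

The optimal performance is $\gamma_{G,\phi}(U)=\inf_\Psi\mathcal J_{G,\phi}(\Psi)$. We write $\gamma_{G,2}(U)$ when $\phi(q)=q^2$. Our aim is to bound these quantities from below without any computation in the state space.

## III. OUR APPROACH

As in [12], we generate $r$ by a feedback law that defeats every choice of $u$. We verify the law by showing that the states from which it can be resisted form a null set.

### A. Why Ordinary Volume Is Not Enough

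Consider a line in the direction of the input. If $F$ is the set of acceptable positions on this line after a step, then the acceptable positions before the step are those $\xi$ with $\xi+[-1,1]\subset F+U$. When $U$ is uniform and $F$ is an interval, this set has at most $\beta$ times the length of $F$.

However, $F$ may be a comb. If it has $J$ teeth of length $\delta$ with period $K\delta$, then $F+U$ is one interval, and the ratio is $K-2/(J\delta)$. Counting length therefore gives only the classical threshold $K$.

### B. Scalar Certificates

Combs are spread out, so we charge for them with the growing weight $\omega(\xi)=e^{\theta\xi^2}$.

**Definition 1.** Let $a>0$ and $b>1$. An *$(a,b)$-certificate* for $U$ consists of a number $\theta>0$ and an increasing, piecewise continuously differentiable bijection $s:\mathbb R\to\mathbb R$ such that
$$|y-b\,s(y)|\le a\qquad\text{for all }y, \tag{4}$$
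$$\sum_{u\in U}\omega\big(s(\xi+u)\big)\,s'(\xi+u)\le\omega(\xi)\qquad\text{for almost all }\xi. \tag{5}$$

By (4), an input of amplitude $a$ can move the point $b\,s(y)$ to $y$. By (5), this move allows weighted length to grow by a factor of at most $b$, backward in time.

The exponent of $\omega$ is quadratic so that the estimate extends to every dimension. The extension uses the quadratic form of minimum-energy stabilization, familiar in quantized control from [14]. Drawing almost-everywhere conclusions from a weighted volume is in the spirit of [15].

### C. Stable Filters

Suppose that an ADC keeps $q$ small. Then the input can cancel $\kappa q[n-L]$ using little of its range, and the ADC is made to stabilize the loop with characteristic polynomial $z^Ld(z)+\kappa p(z)$. For a long delay $L$, the unstable eigenvalues of this loop have a product of modulus close to $\Pi_G(\kappa)$. This is a form of the Bode integral, whose role in linear noise shaping is described in [16].

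## IV. THEORETICAL STATEMENTS

We first state what a certificate implies for an arbitrary alphabet. All proofs are in the Appendix.

**Theorem 1.** Let $\Psi$ be any ADC with values in $U$.

(i) If $U$ has a $(1,b)$-certificate and $\Pi(A)>b$, then some input gives $|x[n]|\to\infty$. Moreover, $\mathcal J_{G,\phi}(\Psi)=\infty$ whenever $\phi(q)\to\infty$ as $|q|\to\infty$.

(ii) Let $0<\epsilon<1$ and $\kappa>0$. If $U$ has a $(1-\epsilon,b)$-certificate $(\theta,s)$ and $\Pi_G(\kappa)>b$, then
$$\mathcal P_G(\Psi)\ge\frac\epsilon\kappa,\qquad 
\gamma_{G,2}(U)\ge\frac{\epsilon^2}{(8+4\theta)\kappa^2}\ln^2\frac{\Pi_G(\kappa)}b. \tag{6}$$

The main result identifies the exact threshold for uniform alphabets.

**Theorem 2.** Let $U$ be uniform.

(i) If $\Pi(A)>\beta$, then for every ADC some input gives $|x[n]|\to\infty$. Moreover, $\gamma_{G,\phi}(U)=\infty$ whenever $\phi(q)\to\infty$ as $|q|\to\infty$.

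(ii) For every $m\ge1$, the filter $G(z)=1/(z^m-\beta)$ has $\Pi(A)=\beta$, and some ADC keeps $|q[n]|\le\delta/2$ for all inputs and all $n$.

In control terms, part (i) concerns a plant with a fixed quantized actuator and a matched disturbance. It holds although the controller sees the state and the present disturbance exactly.

For uniform $U$ and $1<b<K$, let $\theta(b)$ be the positive solution of
$$\sum_{j=1}^K\exp\Big(-\theta\delta^2\,\frac jK\Big(1-\frac jK\Big)\Big)=b. \tag{7}$$
The left side decreases from $K$ to $1$ as $\theta$ goes from $0$ to $\infty$. Hence $\theta(b)$ is well defined and decreasing in $b$.

**Theorem 3.** Let $U$ be uniform. Suppose that $\kappa>0$, $0<\Delta\le2/\delta$ and $\Pi_G(\kappa)\ge\beta+\Delta$. Then, for every ADC $\Psi$,
$$\mathcal P_G(\Psi)\ge\frac{\delta\Delta}{2\kappa},\qquad
\gamma_{G,2}(U)\ge\frac{\delta^2\Delta^4}{256K^2\,(2+\theta(\beta))\,\kappa^2}. \tag{8}$$

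**Corollary 1.** Let $U$ be uniform and $\lambda\ge1$. Suppose that $|G(e^{i\nu})|\ge1$ on a subset of $[-\pi,\pi]$ of measure $2\pi/\lambda$. Then, for every ADC $\Psi$,
$$\mathcal P_G(\Psi)\ge\frac{\min\{1,\delta\beta/2\}}{e\lambda}\,\beta^{-\lambda},\qquad
\gamma_{G,2}(U)\ge c_U\,\lambda^{-4}\beta^{-2\lambda},$$
where $c_U>0$ depends only on $U$.

**Remark 1.** For one bit, Corollary 1 limits the error exponent to $\log_2(2-\mu)$. This is strictly below the bound of [5] for every $\mu\in(0,1)$, because
$$2^{H_2((1+\mu)/2)}\ge\frac2{1+\mu^2}>2-\mu .$$
The first inequality is Jensen's, and the second reduces to $\mu(1-\mu)^2>0$. The ratio of the two exponents tends to infinity as $\mu\to1$. The hypotheses differ: our converters are causal and must accept all bounded sequences. The corollary says nothing about converters that need only handle exactly bandlimited inputs.

The last result concerns arbitrary placement of the levels. For comparison, a uniform alphabet with largest level $M$ has $\beta=K(1-1/M)+1/M$.

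**Theorem 4.** For each $M>1$ there are constants $K_0$ and $C_0$ with the following property. Every $U\subset[-M,M]$ with $K\ge K_0$ elements has a $(1-K^{-2/3},b)$-certificate with
$$b\le K(1-1/M)+C_0K^{1/3}.$$
Both parts of Theorem 1 therefore apply with this $b$.

## V. NUMERICAL EXAMPLE

Take the alphabet $U=\{-1.5,0,1.5\}$ used in [12]. Here $\beta=5/3$ and $\theta(\beta)=2\ln3$. The classical data-rate theorem excludes $\Pi(A)>3$. Theorem 2 shows that the exact threshold is $5/3$.

Now let $G(z)=z^{m-1}/(z-1)^m$ with $m\ge2$, the filter associated with a DSM of order $m$. Put
$$\nu_0=\frac{\pi\ln\beta}m\Big(1+\frac1m\Big)\le\pi,\qquad \kappa=\nu_0^m\le e\Big(\frac{\pi\ln\beta}m\Big)^m .$$
Since $|G(e^{i\nu})|\ge|\nu|^{-m}$, we have $\ln\Pi_G(\kappa)\ge m\nu_0/\pi$. Thus Theorem 3 applies with $\Delta=(\beta\ln\beta)/m$, and every ADC satisfies
$$\mathcal P_G(\Psi)\ge\frac{0.234}m\Big(\frac m{1.605}\Big)^m .$$
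The right side exceeds $2.2$ for $m=4$ and $1.1\times10^4$ for $m=8$. With the same step and unlimited levels, a peak of $0.75$ is achievable for every $m$.

At low order, a grid computation can do better. For the second-order example of [12], the peak bound in (8) is below the value $0.925$ certified there for the average of $|q|$.

For one-bit converters, the two limits on the exponent in Remark 1 compare as follows.

| $\mu$ | 0.1 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|
| $H_2((1+\mu)/2)$ | 0.993 | 0.811 | 0.286 | 0.045 |
| $\log_2(2-\mu)$ | 0.926 | 0.585 | 0.138 | 0.014 |

## VI. CONCLUSION

Over filters of all orders, the largest value of $\Pi(A)$ for which a causal converter with a uniform alphabet can keep the error bounded is exactly $K-2/\delta$. The same number gives peak and mean-square lower bounds for stable and marginally stable filters, with constants independent of the order.

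Three questions are not settled here. We do not determine the best exponent for stable low-pass filters. We do not know whether equal spacing is exactly optimal for every $K$ and $M$. We also do not prove an analogue of (8) for the average of $|q|$.

## VII. APPENDIX

**Observation 1.** Suppose that $w$ is bounded, that $\phi(q)\to\infty$ as $|q|\to\infty$, and that the averages of $\phi(q[n])$ are bounded. Then $x[n]$ is bounded along a subsequence.

*Proof.* Divide time into consecutive blocks of length $m$. On infinitely many blocks, the sum of $\phi(q[n])$ is below a fixed constant, so $q$ is uniformly bounded on those blocks. By observability, the state at the start of a block is a fixed linear function of the values of $q$ and $w$ on that block. ∎

The proof of Theorem 1 rests on the following dissipation inequality.

**Lemma 1.** Let $(\theta,s)$ be an $(a,b)$-certificate for $U$. Let $(\bar A,\bar B)$ be a controllable single-input pair on $\mathbb R^l$, with all eigenvalues of modulus greater than one and $D=|\det\bar A|>b$. Fix $0<\epsilon\le1$ and put
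$$g=\ln\frac Db,\qquad \tau=\frac{1+\theta/2}{g\epsilon^2}.$$
There are a positive definite quadratic form $P$, a map $R:\mathbb R^l\times\mathbb R\to[-a,a]$ and a null set $Z$ with the following property. For each $\zeta_0\notin Z$ there is a finite $c(\zeta_0)$ such that every solution of
$$\zeta_{n+1}=\bar A\zeta_n+\bar B\big(R(\zeta_n,k_n)+k_n-u_n\big),\qquad u_n\in U,\quad k_n\in2\epsilon\mathbb Z, \tag{9}$$
satisfies, for all $N\ge1$,
$$\tau\sum_{n<N}k_n^2+(\theta+1)P(\zeta_N)\ge\frac{gN}2-2\ln N-c(\zeta_0). \tag{10}$$

*Proof. Step 1: the quadratic form.* Put $h=\bar A^{-1}\bar B$ and
$$W=\sum_{j\ge1}\bar A^{-j}hh'(\bar A^{-j})' .$$
The series converges, and $W$ is positive definite by controllability. Also $\bar AW\bar A'=W+hh'$. Choose coordinates in which $W=I$. Then
$$\bar A\bar A'=I+hh',\qquad D^2=1+|h|^2 .$$
Define $P(\zeta)=|\bar A^{-1}\zeta|^2/|h|^2=\zeta'(I+hh')^{-1}\zeta/|h|^2$. Writing $\zeta=\zeta^\perp+\xi h$ with $\zeta^\perp\perp h$, we obtain
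$$P(\zeta)=\frac{|\zeta^\perp|^2}{|h|^2}+\frac{\xi^2}{D^2},\qquad 
P(\bar A\zeta)=\frac{|\zeta^\perp|^2}{|h|^2}+\xi^2. \tag{11}$$

*Step 2: the feedback law.* Let $T(\xi)=s^{-1}(\xi/b)$ and $R(\zeta,k)=T(\xi+k)-(\xi+k)$. By (4), $|R|\le a$. One step of (9) is then the map
$$\Phi_{u,k}(\zeta)=\bar A\Big(\zeta^\perp+\big(T(\xi+k)-u\big)h\Big).$$

*Step 3: an estimate on each line.* Let $\psi\ge0$ be a Borel function on $\mathbb R$. The substitution $\xi=b\,s(y)$, followed by (5), gives
$$\sum_{u}\int\psi(T(\xi)-u)\,\omega(\xi/b)\,d\xi
=b\sum_u\int\psi(y-u)\,\omega(s(y))\,s'(y)\,dy\le b\int\psi(\xi)\,\omega(\xi)\,d\xi .$$
By the Cauchy–Schwarz inequality,
$$\frac{\xi^2}{D^2}\le\frac{(\xi+k)^2}{b^2}+\frac{k^2}{D^2-b^2},$$
and $D^2-b^2=b^2(e^{2g}-1)\ge2g$. Therefore
$$\sum_u\int\psi(T(\xi+k)-u)\,\omega(\xi/D)\,d\xi\le b\,e^{\theta k^2/(2g)}\int\psi(\xi)\,\omega(\xi)\,d\xi. \tag{12}$$

*Step 4: contraction.* For Borel functions $f\ge0$ on $\mathbb R^l$, define
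$$\|f\|=\int f(\zeta)\,e^{\theta P(\zeta)}d\zeta,\qquad 
(\mathcal Lf)(\zeta)=\sum_{k\in2\epsilon\mathbb Z}\ \sum_{u\in U}e^{-\tau k^2}f(\Phi_{u,k}(\zeta)).$$
Since $\tau-\theta/(2g)\ge1/(g\epsilon^2)$,
$$\sum_{k\in2\epsilon\mathbb Z}e^{-\tau k^2+\theta k^2/(2g)}\le\sum_{j\in\mathbb Z}e^{-4j^2/g}\le1+\frac2{e^{4/g}-1}\le1+\frac g2\le e^{g/2}.$$
For fixed $\zeta^\perp$, apply (12) to $\psi(\xi)=f(\bar A(\zeta^\perp+\xi h))$. Multiply by $e^{-\tau k^2+\theta|\zeta^\perp|^2/|h|^2}$, sum over $k$, and integrate over $\zeta^\perp$. Using both identities in (11), we get
$$\|\mathcal Lf\|\le b\,e^{g/2}\int f(\bar A\zeta)\,e^{\theta P(\bar A\zeta)}d\zeta=\frac{b\,e^{g/2}}D\,\|f\|=e^{-g/2}\|f\| .$$

*Step 5: the null set.* The function $f_0=e^{-(\theta+1)P}$ has finite norm. By Step 4, so does
$$\sum_{N\ge1}N^{-2}e^{gN/2}\mathcal L^Nf_0 .$$
This sum is therefore finite outside a null set $Z$. Let $c(\zeta_0)$ be its logarithm at $\zeta_0$. Every solution of (9) supplies one term of the sum defining $\mathcal L^Nf_0$, so
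$$(\mathcal L^Nf_0)(\zeta_0)\ge\exp\Big(-\tau\sum_{n<N}k_n^2-(\theta+1)P(\zeta_N)\Big).$$
Taking logarithms gives (10). ∎

### Proof of Theorem 1

**Part (ii).** Place a delay line of length $L$ in front of (2). The result is a controllable realization $(A_L,B_L,C_L)$ of $z^{-L}G(z)$, with state
$$X[n]=(x[n-L],\,w[n-L],\dots,w[n-1])$$
and output $q[n-L]$. All signals are zero at negative times. With $\hat A=A_L-\kappa B_LC_L$,
$$X[n+1]=\hat AX[n]+B_L\big(w[n]+\kappa q[n-L]\big). \tag{13}$$
The pair $(\hat A,B_L)$ is controllable, and $\det(zI-\hat A)=z^Ld(z)+\kappa p(z)$.

We use the following theorem of Boyd [17]; see also [18]. For a nonzero polynomial $F(z,y)$, the mean of $\ln|F(z,z^L)|$ over $|z|=1$ converges, as $L\to\infty$, to the mean of $\ln|F(z,y)|$ over $|z|=|y|=1$. Take $F=y\,d(z)+\kappa p(z)$. Jensen's formula gives
$$\lim_{L\to\infty}\ln\Pi(\hat A)=\frac1{2\pi}\int_{-\pi}^\pi\ln\max\{|d(e^{i\nu})|,\kappa|p(e^{i\nu})|\}\,d\nu=\ln\Pi_G(\kappa). \tag{14}$$

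Fix $L$ so large that $D=\Pi(\hat A)>b$. Let $\zeta[n]$ be the spectral projection of $X[n]$ onto the invariant subspace of $\hat A$ belonging to the eigenvalues of modulus greater than one. By (13),
$$\zeta[n+1]=\bar A\zeta[n]+\bar B\big(w[n]+\kappa q[n-L]\big),$$
where $(\bar A,\bar B)$ is controllable and $|\det\bar A|=D$. Take $P$, $R$ and $Z$ from Lemma 1, with $a=1-\epsilon$.

We first leave the null set. Put $n_0=m+L$. By controllability, $\zeta[n_0]=S(\mathbf r-\mathbf u)$, where $S$ is a linear surjection and $\mathbf r,\mathbf u$ list the first $n_0$ inputs and outputs. If every $\mathbf r\in[-1,1]^{n_0}$ led to $Z$, this cube would be covered by the finitely many null sets $\mathbf u+S^{-1}(Z)$, $\mathbf u\in U^{n_0}$. So we may choose the first $n_0$ inputs with $\zeta[n_0]\notin Z$. No measurability of $\Psi$ is needed.

For $n\ge n_0$, let $k[n]$ be a point of $2\epsilon\mathbb Z$ nearest to $\kappa q[n-L]$, and set
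$$r[n]=R(\zeta[n],k[n])+k[n]-\kappa q[n-L].$$
Then $|r[n]|\le(1-\epsilon)+\epsilon=1$, and $\zeta$ obeys (9) from time $n_0$ on. The choice of $k[n]$ also gives
$$|k[n]|\le2\kappa|q[n-L]|,\qquad\text{and}\qquad k[n]\ne0\ \Longrightarrow\ \kappa|q[n-L]|\ge\epsilon. \tag{15}$$

If the averages of $q[n]^2$ are unbounded for this input, both performance measures of $\Psi$ are infinite. Otherwise, Observation 1 shows that $X[n]$, and hence $\zeta[n]$, is bounded along a subsequence. Evaluating (10) along that subsequence gives
$$\limsup_{N\to\infty}\frac1N\sum_{n=n_0}^{n_0+N-1}k[n]^2\ge\frac g{2\tau}=\frac{\epsilon^2\ln^2(D/b)}{2+\theta}.$$
In particular $k[n]\ne0$ infinitely often, so (15) gives $\mathcal P_G(\Psi)\ge\epsilon/\kappa$. The first inequality in (15) shows that the worst-case mean square of $q$ is at least
$$\frac{\epsilon^2\ln^2(D/b)}{(8+4\theta)\kappa^2}.$$
Let $L\to\infty$, use (14), and take the infimum over $\Psi$. This proves (6).

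**Part (i).** Use the same construction with $L=0$, $\kappa=0$ and $k[n]=0$, so that $D=\Pi(A)$. Apply Lemma 1 with $a=\epsilon=1$. The input $r[n]=R(\zeta[n],0)$ is admissible, and (10) gives $P(\zeta[n])\to\infty$. Hence $|x[n]|\to\infty$. The claim about $\mathcal J_{G,\phi}$ follows from Observation 1. ∎

Theorems 2 and 3 require a certificate with the exact constant.

**Lemma 2.** Let $U$ be uniform, $0<a\le1$ and $b=K-2a/\delta$. Then $U$ has an $(a,b)$-certificate with $\theta=\theta(b)$.

*Proof.* Multiplying $U$ and $a$ by $\delta$ turns a certificate $(\theta,s)$ into the certificate $(\theta/\delta^2,\ \delta s(\cdot/\delta))$. We may therefore work with step one, levels $u_j=j-(K+1)/2$, and $a=(K-b)/2$, where $1<b<K$.

*Step 1: two inequalities.* Put $v_j=j/K-1/2$. Equation (7) reads $\sum_j\omega(v_j)=b\,\omega(1/2)$. Suppose that $|t_j|\le t$ for all $j$. Since $|v_j|\le1/2$,
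$$t_j^2-|t_j|\le(v_j+t_j)^2-v_j^2\le t^2+t .$$
If $t\le1/2$, the left side is at least $t^2-t$. Consequently,
$$\sum_j\omega(v_j+t_j)\le b\,\omega(\tfrac12+t)\qquad(t\ge0), \tag{16}$$
$$\sum_j\omega(v_j+t_j)\ge b\,\omega(\tfrac12-t)\qquad(0\le t\le\tfrac12). \tag{17}$$

*Step 2: construction on one cell.* The points $c_j=v_j-1/(2K)$ are the centers of the $K$ equal subintervals of $[-1/2,1/2]$. The function $H(y)=\sum_j\omega(c_j+y)$ is positive and even, and
$$\int_{-1/(2K)}^{1/(2K)}H=\int_{-1/2}^{1/2}\omega .$$
Hence the equation $\int_0^{\sigma(\xi)}H=\int_0^\xi\omega$ defines a smooth, odd, increasing bijection
$$\sigma:\big[-\tfrac12,\tfrac12\big]\to\big[-\tfrac1{2K},\tfrac1{2K}\big],\qquad H(\sigma(\xi))\,\sigma'(\xi)=\omega(\xi). \tag{18}$$

We claim that $\sigma'\le1/b$. For $0\le t\le1/2$, put $\rho(t)=1/(2K)-\sigma(1/2-t)\ge0$. By (18),
$$\rho'(t)=\frac{\omega(1/2-t)}{\sum_j\omega(v_j-\rho(t))}.$$
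Whenever $\rho(t)\le t$, inequality (17) gives $\rho'(t)\le1/b<1$. Since $\rho(0)=0$, the function $\rho(t)-t$ can never become positive. Thus $\rho'\le1/b$ throughout $[0,1/2]$. The claim follows because $\sigma$ is odd.

*Step 3: construction on the line.* Define
$$s(u_j+\xi)=c_j+\sigma(\xi)\quad\big(|\xi|\le\tfrac12\big),\qquad 
s(y)=\operatorname{sign}(y)\Big(\frac12+\frac{|y|-K/2}b\Big)\quad\big(|y|\ge\tfrac K2\big).$$
The definitions agree at the common endpoints. The function $s$ is an odd increasing bijection, with $0<s'\le1/b$ and $s(u_j+1/2)=v_j$.

The function $y-b\,s(y)$ is nondecreasing and equals $\pm(K-b)/2$ for $\pm y\ge K/2$. This proves (4).

For $|\xi|<1/2$, condition (5) holds with equality by (18). For $\xi=1/2+t$ with $t>0$, the slope bound gives $s(\xi+u_j)=v_j+t_j$ with $0\le t_j\le t$. Then (16) yields
$$\sum_j\omega(s(\xi+u_j))\,s'(\xi+u_j)\le\frac1b\sum_j\omega(v_j+t_j)\le\omega(\xi).$$
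The case $\xi<-1/2$ follows by symmetry. ∎

### Proof of Theorem 2

Part (i) follows from Theorem 1(i) and Lemma 2 with $a=1$.

Part (ii) is the classical greedy construction; compare [13]. The filter satisfies
$$q[n+m]=\beta q[n]+r[n]-u[n],\qquad q[0]=\dots=q[m-1]=0 .$$
Let $u[n]$ be a level nearest to $\beta q[n]+r[n]$. If $|q[n]|\le\delta/2$, then
$$|\beta q[n]+r[n]|\le\beta\delta/2+1=K\delta/2 .$$
Every point of $[-K\delta/2,K\delta/2]$ is within $\delta/2$ of $U$. Hence $|q[n+m]|\le\delta/2$, and induction completes the proof. ∎

### Proof of Theorem 3

For $0<\epsilon<\delta\Delta/2$, Lemma 2 supplies a $(1-\epsilon,b)$-certificate with
$$b=\beta+2\epsilon/\delta<\Pi_G(\kappa),\qquad \theta=\theta(b)\le\theta(\beta).$$
Letting $\epsilon\uparrow\delta\Delta/2$ in the first inequality of (6) gives the peak bound.

For the mean-square bound, take $\epsilon=\delta\Delta/4$. Since $\beta+\Delta\le K$,
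$$\ln\frac{\Pi_G(\kappa)}b\ge\ln\frac{\beta+\Delta}{\beta+\Delta/2}\ge\frac\Delta{2K}.$$
Substitution in (6) gives (8). ∎

### Proof of Corollary 1

By (3), $\Pi_G(\kappa)\ge\kappa^{1/\lambda}$ for $\kappa\ge1$. Apply Theorem 3 with $\Delta=\min\{\beta,2/\delta\}/\lambda$ and $\kappa=(\beta+\Delta)^\lambda\le e\beta^\lambda$. ∎

### Proof of Theorem 4

Put $\epsilon=K^{-2/3}$, $a=1-\epsilon$, $M_1=M+\epsilon$ and $c=1-1/M$. Define
$$\theta=\frac{1+\ln(1/c)}{\epsilon^2},\qquad 
\eta=\Big(\frac{M_1}{\epsilon Kc}\Big)^2,\qquad 
b=K\Big(1-\frac a{M_1}\Big)e^{\theta\epsilon^2\eta}.$$
Then $\eta=O(K^{-2/3})$ and $Kc\le b\le Kc+O(K^{1/3})$, with constants depending only on $M$. Take $K$ so large that $b>1$ and
$$(1-\eta)\,\theta\epsilon^2\ge\ln(1/c). \tag{19}$$
Let
$$s(y)=\frac{y-a\operatorname{sat}(y/M_1)}b,$$
where $\operatorname{sat}$ is projection onto $[-1,1]$. This is an increasing bijection that satisfies (4), and $|s(y)|\le|y|/(Kc)$. To prove (5), it suffices to show that $K\omega(s(y))s'(y)\le\omega(\xi)$ whenever $y=\xi+u$, $u\in U$ and $|y|\ne M_1$.

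If $|y|<M_1$, then $s(y)^2\le\epsilon^2\eta$ and $s'(y)=(1-a/M_1)/b$. The definition of $b$ gives
$$K\omega(s(y))s'(y)\le1\le\omega(\xi).$$

If $|y|>M_1$, then $|\xi|\ge|y|-M\ge\epsilon|y|/M_1\ge\epsilon$. Hence $s(y)^2\le\eta\xi^2$. Since $s'(y)=1/b$, inequality (19) gives
$$K\omega(s(y))s'(y)\le c^{-1}e^{\theta\eta\xi^2}\le e^{\theta\xi^2}.$$

Thus $(\theta,s)$ is a $(1-\epsilon,b)$-certificate, and therefore also a $(1,b)$-certificate. ∎
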